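# Best Approximation by Bernstein Copulae and the Price of the Copula Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uniform approximation of a $k$ dimensional copula by Bernstein copulae of order $m$, i.e. by polynomials that are themselves copulae. All rates are worst case rates over Hölder balls. For copulae of smoothness $s\ge1$, unconstrained polynomials give the rate $m^{-s}$. We prove that Bernstein copulae attain this exponent if and only if $s\le 6$ when $k=2$ (with a logarithmic factor in our bound for $s>2$), and if and only if $s\le2$ when $k\ge3$. The loss in the exponent never exceeds $k-1$ and tends to $k-1$ as $s$ grows. If instead the density has smoothness $\sigma>0$ on the closed cube, the exact rate is $m^{-\sigma-1}$ in every dimension. When the approximating density must also have nonnegative Bernstein coefficients, the exact rate is $m^{-(1+\min(\sigma,2))/2}$.

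## 1 Introduction

An approximation to a multivariate distribution is of little use in simulation, pricing or likelihood inference unless it is again a distribution. For copulae this means a nonnegative density and exactly uniform margins. It is natural to ask how much accuracy these requirements cost.

Sancetta and Satchell (2004) proposed polynomial copulae, written in the Bernstein basis, as a general approximating family; see also Li et al. (1998). They showed that the Bernstein operator has error $O(m^{-1})$ for a copula with Lipschitz first derivatives. Appealing to Berens and DeVore (1980), they regarded this slow rate as the price of remaining a copula. That argument concerns a class of linear operators. It leaves open how close the best Bernstein copula can be.

In one dimension the constraint is monotonicity, and DeVore (1977) proved that it costs nothing at any order of smoothness. Constraints on derivatives of order four and higher do have a cost; see Konovalov and Leviatan (2003), Bondarenko and Prymak (2004) and the survey of Kopotun et al. (2011). In several variables, Gal and Gal (2004) obtain shape preserving estimates of second order, and Bondarenko et al. (2026) reach the same order for convexity on the ball. Beyond second order, the only general bound known to us for a nonnegative mixed derivative comes from the device of Shisha (1965), used in two variables by Anastassiou (1991). It loses all $k$ derivatives. For polynomials with nonnegative coefficients, Lorentz (1963) obtains higher rates for strictly positive functions. Here densities may vanish.

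We find exactly when the copula constraint changes the exponent of approximation. In two dimensions it does not do so up to six derivatives, and it does for any greater smoothness. In three or more dimensions the threshold is two derivatives. We also find the limiting size of the loss. When smoothness is measured on the density, we obtain exact rates both with and without a sign restriction on the coefficients. In particular, for smooth densities the restricted family saturates at $m^{-3/2}$ rather than $m^{-1}$.

Section 2 gives the definitions and states the results. Section 3 constructs the two examples that give the lower bounds. Section 4 contains the bivariate approximation procedure, and Section 5 lists what remains open. The other proofs are in the Appendix.

## 2 The Bernstein Copula and Best Approximation

### 2.1 Two Families of Bernstein Copulae

A copula is a distribution function on $[0,1]^k$, $k\ge2$, with uniform margins. Every copula is Lipschitz with constant one in each variable. Let $P_{v,m}(u)=\binom mv u^v(1-u)^{m-v}$.

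**Definition 1.** *$\mathcal B_m$ is the set of copulae of the form*
$$C_B(u)=\sum_{v_1=0}^m\cdots\sum_{v_k=0}^m\alpha_v\,P_{v_1,m}(u_1)\cdots P_{v_k,m}(u_k).$$
*The subset $\mathcal B_m^+$ consists of those whose density $c_B$ has nonnegative coefficients in the basis $\prod_jP_{v_j,m-1}(u_j)$. With $\|\cdot\|$ the sup norm,*
$$E_m(C)=\inf_{C_B\in\mathcal B_m}\|C-C_B\|,\qquad E_m^+(C)=\inf_{C_B\in\mathcal B_m^+}\|C-C_B\|.$$

The family $\mathcal B_m$ is the one defined by Sancetta and Satchell. It contains all polynomial copulae of degree at most $m$ in each variable. The smaller family $\mathcal B_m^+$ is the one described by their conditions on the coefficients.¹

For $s=r+\alpha$ with $r$ an integer and $0<\alpha\le1$, let $[f]_s$ be the largest $\alpha$-Hölder constant of the derivatives of $f$ of order $r$. Let $\|f\|_s$ be $[f]_s$ plus the sup norms of all derivatives up to order $r$. We use two alternative assumptions.

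**Condition 1.** *$C$ has a density $c$ on $[0,1]^k$ with $\|c\|_\sigma\le L$, where $\sigma>0$.*

**Condition 2.** *$\|C\|_s\le L$ on $[0,1]^k$, where $s\ge1$.*

The radius $L$ is fixed. In the lower bounds it must exceed a constant that depends only on $k$ and the smoothness.

**Notation.** *The letter $A$ denotes positive constants that may change from line to line and do not depend on $m$ or on the copula within the class. We write $a\lesssim b$ if $a\le Ab$ for large $m$, and $a\asymp b$ if also $b\lesssim a$. The primitive of $f$ is $u\mapsto\int_{[0,u]}f$, and $\|f\|_*$ is its sup norm. We fix a smooth function $\omega$ on $[0,1]$ with $|\omega|\le1$, $\int\omega=0$, $\omega=1$ on $[0,\frac14]$ and $\omega=0$ on $[\frac34,1]$.*

### 2.2 Copulae with a Smooth Density

**Theorem 1.** *Let $k\ge2$ and $\sigma>0$. Taking suprema over the copulae that satisfy Condition 1,*

*i. $\sup E_m(C)\asymp m^{-\sigma-1}$;*

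*ii. $\sup E_m^+(C)\asymp m^{-(1+\min(\sigma,2))/2}$.*

*Moreover, there is a single infinitely differentiable copula with $E_m^+(C)\asymp m^{-3/2}$.*

**Proof.** See Appendix B. ■

The lower bound in part *i* holds even for unconstrained polynomials. Hence the copula constraint is free on this scale, while the sign restriction at least halves the exponent.

### 2.3 Smooth Copulae

The scale that corresponds to DeVore's theorem, and to the approximation theorem of Sancetta and Satchell, is the smoothness of $C$ itself. Let $e_m$ be the supremum of $E_m(C)$ under Condition 2.

**Theorem 2.** *Let $k\ge2$ and $s\ge1$.*

*i. In all cases, $m^{-s}\lesssim e_m\lesssim m^{-\max\{\min(s,2),\,s-k+1\}}$.*

*ii. If $k=2$ and $2<s\le6$, then $e_m\lesssim(\log m/m)^s$.*

*iii. If $s>2k+2$, then $e_m\gtrsim m^{-(s-k+1)-2(k-1)^2/(s-4)}$.*

*iv. If $k\ge3$, then $e_m\asymp m^{-2}$ for $2\le s\le k-1$, and $e_m\gtrsim m^{-(s-k+2)-(k-1)/s}$ for $s>k-1$.*

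**Corollary 1.** *We have $e_m=m^{-s+o(1)}$ if and only if either $k=2$ and $s\le6$, or $k\ge3$ and $s\le2$. The bound $e_m\lesssim m^{-s+k-1}$ holds for all $s$, and no number smaller than $k-1$ has this property.*

**Proof.** For $k=2$, the exponent in *iii* is $s-(s-6)/(s-4)$, which is below $s$ for $s>6$. The exponents in *iv* are below $s$ for $s>2$. Together with *i* and *ii*, this gives the first claim. For the second, use *i* and let $s\to\infty$ in *iii*. ■

For instance, in dimension ten, nine derivatives give the same rate as two. Part *i* is proved in Appendix B, parts *iii* and *iv* in Section 3, and part *ii* in Section 4.

## 3 Two Examples

### 3.1 Some Preliminary Facts

The first lemma allows us to ignore the margins when building examples.

**Lemma 1.** *Let $f\ge0$ be smooth on the cube, with primitive $F$ satisfying $\|F\|_s\le B$. There is a copula $C$ satisfying Condition 2 whose density equals $a_0f$ on $[0,\frac14]^k$. The constant $a_0>0$ depends only on $k$, $s$ and $B$.*

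**Proof.** Multiplying $f$ by a fixed smooth function $\gamma(u_j)$ changes its primitive to $\gamma F-\int_0^{u_j}\gamma'F\,du_j$. This increases $\|F\|_s$ by at most a constant factor.

Take a smooth $\gamma\ge0$ equal to one on $[0,\frac14]$ and to zero on $[\frac13,1]$. Put $g=a_0f\prod_j\gamma(u_j)$. Its one dimensional marginal densities $g_j$ are $O(a_0B)$. Let $\beta$ be a smooth probability density supported in $[\frac34,1]$, and set
$$c=1-\omega(u_1)\omega(u_2)+g-\sum_jg_j(u_j)\prod_{l\ne j}\beta(u_l)+(k-1)\Big(\int g\Big)\prod_l\beta(u_l).$$
The margins of $c$ are uniform, and $c=a_0f$ on $[0,\frac14]^k$. The terms in the sum vanish unless $\omega(u_1)\omega(u_2)=0$. Hence, if $a_0B$ is small, $c\ge0$ and Condition 2 holds. ■

Given such an $f$ with $B=O(1)$, and any $C_B\in\mathcal B_m$, put $p=c_B/a_0\ge0$. Let $P$ be its primitive and define
$$E=\sup_{[0,1/4]^k}|P-F|\lesssim\|C-C_B\|.$$
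It suffices to bound $E$ from below. Fix a smooth probability density $\zeta$ with compact support in $(0,\frac14)$. Fix also a smooth $\chi$ with $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$.

We recall Bernstein's growth inequality. Let $\mathcal E_\tau$ be the filled ellipse with foci $0,1$ and major axis of length $\cosh\tau$. A polynomial $q$ of degree $d$ satisfies
$$|q|\le e^{d\tau}\max_{[0,1]}|q|\quad\text{on }\mathcal E_\tau.\tag{1}$$
For this and the inequalities of Markov and Bernstein on derivatives, see DeVore and Lorentz (1993, ch. 4).

**Lemma 2.** *i. If $\varphi_j$ is supported in $(0,\frac14)$ and has total variation $V_j$, then $|\int(p-f)\prod_j\varphi_j(u_j)\,du|\le E\prod_jV_j$.*

*ii. There is $A_0$, depending only on $\zeta$, such that for every fixed $R$ and all $|\xi|\ge A_0m$,*
$$\Big|\int\zeta(u_j)e^{i\xi u_j}p(u)\,du_j\Big|\lesssim m^{-R}.$$

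*iii. If $s>k+1$, the derivatives of $P-F$ of order $l\le k+1$ are $O(m^l(E+m^{-s}))$ on each compact subset of $(0,\frac14)^k$.*

**Proof.** Part *i* is integration by parts.

For *ii*, Markov's inequality gives $\|p\|\lesssim m^{2k}$. By (1) and Cauchy's estimate on a disc of radius $l/m$, we have $|\partial_j^lp|\le(Am)^l\|p\|$ for all $l$ when $u_j\in\operatorname{supp}\zeta$. An $R$-fold antiderivative of $e^{i\xi u_j}p$ is $e^{i\xi u_j}(i\xi+\partial_j)^{-R}p$. Expanding in powers of $\partial_j$, it is bounded by $(2/|\xi|)^R\|p\|$ when $|\xi|\ge2Am$. Integrate by parts $R$ times, and note that $R$ is arbitrary.

For *iii*, there is a polynomial $F_m$ of degree at most $m$ whose derivatives of order $l<s$ are within $O(m^{l-s})$ of those of $F$ (Bagby et al., 2002). Apply Bernstein's inequality for derivatives to $P-F_m$ on $[0,\frac14]^k$. ■

### 3.2 A Density that Vanishes on a Nearly Flat Surface

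The first density vanishes on a surface very close to the hyperplane $u_1=\frac18$. On the hyperplane it has many narrow peaks. Positivity forces a polynomial to lie almost above these peaks, and the excess mass accumulates.

**Proof of Theorem 2.iii.** Put $h=1/(A_0m)$. Choose
$$w\asymp h^{(s-2k-2)/(s-4)}$$
such that $N=w/h$ is an integer. Then $w\to0$ and $N\to\infty$. Let $\rho=1-1/N$ and consider the Poisson kernel
$$\Pi(y)=\sum_{l\in\mathbb Z}\rho^{|l|}e^{ily/w}=\frac1{b_0-b_1\cos(y/w)}.$$
Here $0<b_1<b_0\le2N$ and $b_0-b_1\ge1/(2N)$. Write $x=u_1-\frac18$, $y=u_2+\dots+u_k$ and $a=h^{s-1}w^{1-k}$. Define
$$f=a\left\{\big[b_0-b_1\cos(y/w)\chi(x/w)\big]\frac{x^2}{h^{2k}}-\frac{2x}{h^k}+1+(\Pi(y)-1)\chi(x/h)\right\}.$$

*Positivity.* For $|x|\le h$,
$$f=a\,\frac{(xh^{-k}-\Pi(y))^2}{\Pi(y)}.\tag{2}$$
For $|x|>h$, the quadratic term dominates the linear one, because $4Nh^k\le h$ for large $m$. The last two terms have nonnegative sum. Thus $f\ge0$.

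*Smoothness.* The polynomial terms of $f$ have coefficients $O(aNh^{-2k})=O(w^{s-k-2})=O(1)$. The primitive of the cosine term has derivatives of order $l$ of size $O(w^{s-l})$.

For the last term, let $G$ be periodic with mean zero and $G^{(k-1)}=\Pi-1$. The integral of $|\Pi-1|$ over a period is $O(w)$, and $|\Pi^{(l)}|\lesssim Nh^{-l}$. Hence $|G^{(l)}|\lesssim w^{k-1}h^{-l}$ for each $l\ge0$. The primitive of the last term is $a\int_{-\infty}^x\chi(t/h)\,dt$ times an alternating sum of values of $G$. Its derivatives of order $l$ are therefore $O(ahw^{k-1}h^{-l})=O(h^{s-l})$. Interpolating between consecutive orders gives $\|F\|_s\lesssim1$.

*The lower bound.* Write $r=p-f$ in the coordinates $(x,u')$, where $u'=(u_2,\dots,u_k)$. Put $E'=E+h^s$ and $Z(u')=\prod_{j\ge2}\zeta(u_j)$.

By (2), $f$ vanishes at $x=h^k\Pi(y)\le h$, so $r\ge0$ there. Lemma 2.iii gives $|r_x|\lesssim h^{-k-1}E'$. Hence, on the support of $Z$,
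$$r(0,u')\ge-A\,\Pi(y)E'/h.$$
Since $\int Z\Pi\lesssim1$, it follows that
$$\int r(0,u')Z(u')\{1+\cos(y/h)\}\,du'\ge-AE'/h.\tag{3}$$

Integration by parts in $u'$ and Lemma 2.iii give $|\int r(0,u')Z|\lesssim E'/h$. Lemma 2.ii gives $|\int p(0,u')Z\cos(y/h)|\lesssim h^s$. Finally, $f(0,u')=a\Pi(y)$. The function $\Pi(y)\cos(y/h)$ has period $2\pi w$, mean $\rho^N\ge\frac14$, and mean absolute value at most one. Therefore
$$\int f(0,u')Z\cos(y/h)\,du'=a(\rho^N+O(w)).$$
Substituting in (3) gives $E+h^s\gtrsim ah=h^sw^{1-k}$. Since $w\to0$, we get $E\gtrsim h^sw^{1-k}$, which is the claim. ■

### 3.3 A Density Concentrated near Hyperplanes

A nonnegative polynomial cannot have an arbitrarily small second moment around a hyperplane. An obstruction of this kind underlies the univariate negative results cited in the Introduction. Here we repeat it periodically, and use the fact that the square of a sum involves only two variables at a time.

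**Proof of Theorem 2.iv.** Suppose first that $s\ge k-1$. Put $h=1/m$, and take $w\asymp h^{(s-k+1)/s}$ below a small constant. Let $\delta=\varepsilon h/w$, where the constant $\varepsilon$ is chosen later. Let $\beta\ge0$ be smooth and supported in $(-\frac14,\frac14)$, with $\beta(0)>0$. Define
$$b(z)=\delta^{-1}\chi\Big(\frac{z_1+\dots+z_k}\delta\Big)\prod_j\beta(z_j)\qquad\text{on }[-\tfrac12,\tfrac12]^k,$$
and extend it with period one in each variable. Its mean is $\asymp1$. Set $f(u)=a\,b(u/w)$ with $a=w^{s-1}$.

*Smoothness.* Write $b=\sum_Sb_S$, where $b_S$ depends only on the variables in $S\subset\{1,\dots,k\}$ and has mean zero in each of them. Its primitive $B_S$ in those variables is periodic, and
$$F(u)=a\sum_Sw^{|S|}B_S(u_S/w)\prod_{j\notin S}u_j.$$
Integrating out any one variable of $b$ gives a function whose derivatives are bounded uniformly in $\delta$. Thus the terms with $|S|<k$ contribute $O(aw^{1-s})=O(1)$ to $\|F\|_s$.

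A $k$-fold antiderivative of $\delta^{-1}\chi(\cdot/\delta)$ has norm $\|\cdot\|_s\lesssim\delta^{k-1-s}$ on bounded intervals. By the first observation in the proof of Lemma 1, the same bound holds for $B_S$ when $|S|=k$. This term contributes
$$O(aw^{k-s}\delta^{k-1-s})=O(w^s(\varepsilon h)^{k-1-s})=O(1).$$

*The lower bound.* Let $\langle t\rangle$ be $t$ minus the nearest integer. Put
$$\Phi(u)=\Big(\sum_j\langle u_j/w\rangle\Big)^2,\qquad Z(u)=\prod_{j=1}^k\zeta(u_j).$$
We have $\int Zf\asymp a$, and $\Phi\le4\delta^2$ on the support of $f$. Expanding the square and using Lemma 2.i,
$$\int\Phi Zp\le4\delta^2\int Zf+AE/w^2.\tag{4}$$
Let $J=\lceil A_0mw\rceil\asymp w/h$. Since $J$ is an integer,
$$2\pi^2J^2\Phi\ge1-\cos\Big(\frac{2\pi J}w\sum_ju_j\Big).$$
As $p\ge0$, parts *i* and *ii* of Lemma 2 give
$$2\pi^2J^2\int\Phi Zp\ge\int Zf-AE-O(m^{-R}).\tag{5}$$
Choose $\varepsilon$ so that $8\pi^2J^2\delta^2\le\frac12$, and take $R$ large. Then (4) and (5) yield $E\gtrsim h^2a=h^2w^{s-1}$. This is the claim for $s>k-1$.

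For $s=k-1$ it gives $E\gtrsim m^{-2}$, and the same $f$ serves for every smaller $s$. The matching upper bound is part *i*. ■

## 4 An Approximation Procedure

We now take $k=2$ and cover the square with overlapping cells of width $h$. Local approximation of the density moves mass $O(h^s)$ in each cell. A side of a rectangle crosses about $1/h$ cells, so these errors must cancel along rows and columns. We first choose the two margins of every cell so that they do cancel. We then fit a nonnegative function with those margins.

Throughout this section $I=[-2,2]$, and $\mu,\nu$ are probability measures on $[-1,1]$ with densities bounded by $K$. By compactness, on polynomials of bounded degree the norms of $L_1(\mu)$, $L_2(\mu)$ and $L_1(\mu\otimes\nu)$ are equivalent to the largest coefficient. The constants depend only on $K$ and the degree. We call this *norm equivalence*.

### 4.1 Choosing the Local Margins

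Here $C^D(I)$ is the usual space of $D$ times continuously differentiable functions.

**Lemma 3.** *Let $f_1,\dots,f_N\in C^D(I)$. Suppose that each sum $f_1+\dots+f_j$ is within distance one, in $C^D(I)$, of a polynomial of degree at most $D$. Then there are polynomials $q_j$ of degree at most $D$ such that, for every $j$,*
$$\int q_j\,d\mu=\int f_j\,d\mu,\qquad\min_Iq_j\ge\min_If_j,\qquad\max_I\Big|\sum_{l\le j}(q_l-f_l)\Big|\le A.$$
*The constant $A$ depends only on $D$ and $K$.*

**Proof.** Subtracting constants, assume that $\min_If_j=0$. Let $\mathbb P$ be the space of polynomials of degree at most $D$, with the norm of $C^D(I)$. Let $\mathcal M\subset\mathbb P^*$ be the cone of functionals that are nonnegative on polynomials nonnegative on $I$.

We use the Gauss and Radau quadrature formulae (Karlin and Studden, 1966, ch. II). Every $\ell\in\mathcal M$ is represented by a positive measure $\rho_\ell$ on $I$ of the following form. If $D=2d-1$, it has at most $d$ atoms. If $D=2d$, it has at most $d$ atoms besides the point $-2$. For $\ell$ on the boundary of $\mathcal M$, this follows from the interior case by taking limits.

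In either case $\rho_\ell-\rho_{\ell'}$ is carried by at most $D+1$ points. By Newton's formula, the polynomial interpolating $e\in C^D(I)$ at these points has norm at most $A\|e\|_{C^D}$, however close the points are. Hence
$$\Big|\int e\,d(\rho_\ell-\rho_{\ell'})\Big|\le A\|e\|_{C^D}\|\ell-\ell'\|.\tag{6}$$

Write $f_1+\dots+f_j=Q_j+r_j$, with $Q_j\in\mathbb P$, $\|r_j\|_{C^D}\le1$ and $Q_0=r_0=0$. The sets
$$\mathcal K_j=\Big\{q\in\mathbb P:\ q\ge0\text{ on }I,\ \int q\,d\mu=\int f_j\,d\mu\Big\}$$
are nonempty, compact and convex. We need $q_j\in\mathcal K_j$ with $\max_j\|q_1+\dots+q_j-Q_j\|\le A$. By the minimax theorem, it suffices to show the following. Given $\lambda_j\in\mathbb P^*$ with $\sum_j\|\lambda_j\|\le1$, and $\ell_j=\sum_{l\ge j}\lambda_l$, there are $q_j\in\mathcal K_j$ with
$$\sum_j\ell_j(q_j-Q_j+Q_{j-1})\le A.\tag{7}$$

Put $t(\ell)=\min\{\ell(q):q\in\mathbb P,\ q\ge0\text{ on }I,\ \int q\,d\mu=1\}$. By norm equivalence, $t$ is Lipschitz. Also $\ell-t(\ell)\mu\in\mathcal M$. Thus
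$$\pi_j=\rho_{\ell_j-t(\ell_j)\mu}+t(\ell_j)\mu$$
is a signed measure representing $\ell_j$, and $\pi_{N+1}=0$.

Choose $q_j\in\mathcal K_j$ with $\ell_j(q_j)=t(\ell_j)\int f_j\,d\mu$. Since $f_j\ge0$, this number is at most $\int f_j\,d\pi_j$. The left side of (7) is therefore at most
$$\sum_j\int(r_j-r_{j-1})\,d\pi_j=\sum_j\int r_j\,d(\pi_j-\pi_{j+1})\le A\sum_j\|\lambda_j\|,$$
by (6) and the Lipschitz property of $t$. ■

### 4.2 Fitting a Local Density

Call a function *regular of size $B$* if it extends holomorphically to the $1/A$ neighbourhood of $[-1,1]^2$ in $\mathbb C^2$, with modulus at most $AB$. The margins of a function $f$ are
$$f^1(x)=\int f(x,y)\,d\nu(y),\qquad f^2(y)=\int f(x,y)\,d\mu(x).$$

The restriction $s\le6$ comes from the next lemma. A nonnegative function with bounded fourth derivatives is close to a quadratic wherever it is large. This observation, and the idea of minimizing over one variable near a nondegenerate zero, are borrowed from Fefferman and Phong (1978).

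**Lemma 4.** *Let $0<\sigma\le4$, and let $f\ge0$ on $\mathbb R^2$ satisfy $[f]_\sigma\le1$. Let $q^1,q^2$ be polynomials of degree at most four such that, for $i=1,2$,*
$$\int q^1d\mu=\int q^2d\nu=\iint f\,d\mu\,d\nu,\qquad\min_Iq^i\ge\min_If^i,\qquad\max_I|q^i-f^i|\le1.$$
*Then there is $p\ge0$ on $[-1,1]^2$ with margins $q^1,q^2$ and $|p-f|\le A$, which is regular of size $1+\max_{I^2}f$. All constants depend only on $\sigma$ and $K$.*

**Proof.** Let $T$ be the Taylor polynomial of $f$ at zero of degree $\lceil\sigma\rceil-1\le3$. Then $|f(z)-T(z)|\le A|z|^\sigma$ on $\mathbb R^2$. Put $M=\max_{I^2}|T|$. Let $M_0$ be a large constant, chosen last.

If $M\le M_0$, take $p=q^1(x)q^2(y)/\iint f$, or $p=0$ if the integral vanishes. The $q^i$ are nonnegative, so norm equivalence shows that $p$ has bounded coefficients. From now on $M>M_0$, and regular means regular of size $M$.

*Step 1: two cases.* We have $T(z)\ge-A(1+|z|^4)$. Evaluating at $\pm z$ with $|z|=M^{1/2}$ shows that
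$$\text{the coefficients of the cubic terms of }T\text{ are }O(M^{1/2}).\tag{8}$$
As $M\to\infty$, every limit of $T/M$ is therefore a polynomial of degree at most two, nonnegative on $\mathbb R^2$, with maximum one on $I^2$. If it vanishes on a line $x=x_0$, it equals $a(x-x_0)^2$.

Fix a small $\varepsilon_0>0$. By compactness there is $a_1>0$ such that, for large $M_0$, one of the following holds.

(a) $\max_{|y|\le1}T(x,y)\ge a_1M$ for all $|x|\le1$, and likewise with $x$ and $y$ exchanged.

(b) After possibly exchanging the variables, the coefficients of $T/M$ are within $\varepsilon_0$ of those of $a(x-x_0)^2$, where $|x_0|\le1$ and $\frac19\le a\le\frac14$.

*Step 2: changing one margin.* Suppose that $p_0\ge0$ is regular, that $p_0=f+O(1)$, and that $\iint p_0=\iint f$. Suppose also that $\max_{|y|\le1}T(x,y)\gtrsim M$ for all $|x|\le1$. Put
$$\eta=q^1-p_0^1,\qquad Y(x,x')=\int p_0(x,y)p_0(x',y)\,d\nu(y).$$
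Then $\eta=O(1)$ and $\int\eta\,d\mu=0$. The function $p_0$ is within $O(1)$ of the polynomial $T+A$, which is nonnegative on $I^2$. Norm equivalence thus gives $Y\gtrsim M^2$. Define
$$p_1(x,y)=p_0(x,y)\left[1+\int\frac{\eta(x)-\eta(x')}{Y(x,x')}\,p_0(x',y)\,d\mu(x')\right].$$
The bracket is $1+O(1/M)$, so $p_1\ge0$ and $p_1=f+O(1)$. Integrating in $y$ gives $p_1^1=q^1$. By antisymmetry, $p_1^2=p_0^2$. Finally, $p_1$ is regular, because Cauchy's estimates keep $|Y|\gtrsim M^2$ in a fixed complex neighbourhood.

In case (a), start from $T+A$, multiplied by the factor $1+O(1/M)$ that gives it the correct integral. Apply this step to each variable in turn. In case (b) the step applies to the second margin. It then remains to construct a regular $p_0\ge0$ with $p_0=f+O(1)$ and $p_0^1=q^1$.

*Step 3: the first margin in case (b).* Here $T$ has degree at least two, so $\sigma>2$. The polynomial $U=T+q^1(x)-T^1(x)$ has first margin $q^1$. The function $U-f$ and its first derivatives are $O(1)$ on $I^2$.

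Let $\xi$ and $\xi'$ minimize $f^1$ and $q^1$ on $I$, and put $b(y)=U_x(\xi',y)$. For small $\varepsilon_0$ and large $M_0$, both points are within $\frac14$ of $x_0$, and on $I^2$
$$M/5\le U_{xx}\le M,\qquad|b|\le M/100.$$
The first order conditions give $\int b\,d\nu=0$ and $|\xi-\xi'|\lesssim1/M$. For $0\le t\le1$ define
$$W_t=U-(1-t)b(y)(x-\xi'),\qquad g_t(y)=\min_{x\in I}W_t(x,y),\qquad\kappa(t)=\int g_t\,d\nu.$$
Each $W_t$ has first margin $q^1$. Its minimum in $x$ is attained at $\xi'+z_t(y)$, where $z_t$ has the sign opposite to $b$ and
$$t|b|/M\le|z_t|\le5t|b|/M.$$
Hence $\partial_tg_t=bz_t\le-tb^2/M$. With $\beta^2=\int b^2d\nu$, this gives
$$\kappa(t)\ge\kappa(1)+\frac{(1-t)\beta^2}{2M}.\tag{9}$$

For $|z|\le\frac12$ we have $U_x(\xi'+z,y)=f_x(\xi+z,y)+O(1)$. Integrating from $0$ to $z_1$ and using $f\ge0$,
$$g_1(y)\ge U(\xi',y)-f(\xi,y)-A_1|b(y)|/M.$$
By assumption $q^1(\xi')\ge f^1(\xi)$, so $\kappa(1)\ge-A_1\beta/M$. Also $\kappa(0)=q^1(\xi')\ge0$. Take $t=0$ if $\beta\le2A_1$, and $t=1-2A_1/\beta$ otherwise. By (9),
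$$\kappa:=\kappa(t)\ge0,\qquad(1-t)\beta\le2A_1.$$
By norm equivalence, $W_t-U$ has bounded coefficients. Thus $W_t=f+O(1)$ on $I^2$, and $g_t\ge-A_2$ for some constant $A_2\ge1$.

*Step 4: removing the negative part.* The coefficients of $W_t/M$ are close to those of $a(x-x_0)^2$. By Rouché's theorem, for complex $|y|\le2$ the equation $\partial_xW_t=0$ has exactly one root in $|x-x_0|<\frac12$. This root is holomorphic in $y$, so $g_t$ is regular.

By (8), $\partial_x^2W_t=H+O(M^{1/2})$ on $I^2$, for a constant $H\asymp M$. Hence $z_t=-tb/H+O(M^{-1/2})$, and
$$g_t(y)=W_t(\xi'-tb(y)/H,\,y)+O(1).$$
The first term on the right is a polynomial of bounded degree. Norm equivalence and $g_t\ge-A_2$ now give $|g_t|\lesssim1+\kappa$ on $[-1,1]$. Put
$$g=\frac{\kappa(g_t+A_2)}{\kappa+A_2},\qquad p_0=W_t-g_t+g.$$
Then $g\ge0$, $\int g\,d\nu=\kappa$, and $g-g_t=A_2(\kappa-g_t)/(\kappa+A_2)=O(1)$. So $p_0$ is regular and nonnegative, with $p_0=f+O(1)$ and $p_0^1=q^1$. ■

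### 4.3 Proof of the Theorem

**Proof of Theorem 2.ii.** Put $\sigma=s-2\in(0,4]$ and $D=\lceil s\rceil-2\le4$. To remove the boundary, let $x(t)=(1-\cos t)/2$, and give the circle the measure $d\lambda=|\sin t|\,dt/4$. Its image under $x$ is Lebesgue measure. The function $\tilde c(t,t')=c(x(t),x(t'))$ is nonnegative on $\mathbb R^2$, and $[\tilde c]_\sigma\lesssim1$.

*The cells.* Let $N$ be a large integer, $h=2\pi/N$ and $n=\lceil(s+5)\log N\rceil$. Let $\theta$ be the convolution of the indicator of $[-\frac12,\frac12]$ with $n$ copies of the uniform density on $[-\frac1{2n},\frac1{2n}]$. It is supported in $[-1,1]$, its integer translates sum to one, and $|\theta^{(l)}|\le(2n)^l$ for $l\le n$.

For $i$ modulo $N$, put $\theta_i(t)=\theta(t/h-i)$ and $w_i=\int\theta_i\,d\lambda$. Let $\mu_i$ be the probability measure with density proportional to $\theta(u)|\sin h(i+u)|$. On $[-1,1]$, the second factor exceeds a fixed fraction of its maximum outside a set of length $\frac12$. Since $\theta\le1$ and $\int\theta=1$, the densities of the $\mu_i$ are bounded by an absolute constant. Also $h^2\lesssim w_i\lesssim h$.

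Define $f_{ij}(u,v)=\tilde c(h(i+u),h(j+v))$, with margins taken under $\mu_i\otimes\mu_j$. Then $[f_{ij}]_\sigma\lesssim h^\sigma$.

*The margins.* We have
$$\sum_{l=1}^jw_lf^1_{il}(u)=\int\tilde c(h(i+u),t')\sum_{l=1}^j\theta_l(t')\,d\lambda(t').$$
The sum of the $\theta_l$ is an average of indicators of arcs. The integral of $\tilde c(t,\cdot)$ over an arc is a bounded combination of values $\partial_1C(x(t),y)$. As a function of $t$, it therefore has bounded norm $\|\cdot\|_{s-1}$. By Taylor's formula, the displayed function is within $O(h^{s-1})$ of a polynomial of degree $D$ in $C^D(I)$.

For each $i$, apply Lemma 3 to the functions $w_jf^1_{ij}$, after rescaling. We obtain polynomials $q^1_{ij}$ that have the same $\mu_i$-mean as $f^1_{ij}$ and no smaller minimum on $I$. For every cyclic interval $J$ of indices they satisfy
$$\max_I\Big|\sum_{j\in J}w_j(q^1_{ij}-f^1_{ij})\Big|\lesssim h^{s-1}.\tag{10}$$
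Exchanging the variables gives polynomials $q^2_{ij}$.

*The local densities.* Let $\eta_{ij}=h^s/(w_iw_j)$. Then $[f_{ij}]_\sigma\lesssim\eta_{ij}$, and by (10) both marginal errors are $O(\eta_{ij})$. Apply Lemma 4 to $f_{ij}/(A\eta_{ij})$. It gives $p_{ij}\ge0$ with margins $q^1_{ij},q^2_{ij}$ and $|p_{ij}-f_{ij}|\lesssim\eta_{ij}$. Each $p_{ij}$ is regular of size $1+\eta_{ij}\lesssim h^{-2}$. Set
$$\tilde p(t,t')=\sum_{i,j}\theta_i(t)\theta_j(t')\,p_{ij}(t/h-i,\,t'/h-j)\ge0.$$

Integrate $\tilde p-\tilde c$ against $\lambda\otimes\lambda$ over a product $S$ of two arcs. For each arc, at most four of the $\theta_i$ are cut by an endpoint, and those supported inside it form a cyclic interval. There are three kinds of contribution.

(1) A cell inside both arcs contributes zero, since $p_{ij}$ and $f_{ij}$ have the same integral.

(2) Each of the at most sixteen cells cut by both arcs contributes $O(w_iw_j\eta_{ij})=O(h^s)$.

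(3) For a fixed cut index $i$, the cells with $j$ inside contribute only through their first margins. By (10) their total is $O(w_ih^{s-1})=O(h^s)$. The same holds with the variables exchanged.

Therefore
$$\Big|\iint_S(\tilde p-\tilde c)\,d\lambda\,d\lambda\Big|\lesssim h^s.\tag{11}$$

*Passing to a polynomial.* By Leibniz's rule and Cauchy's estimates, the $n$th derivative of $\tilde p$ in either variable is at most $Ah^{-2}(An/h)^n$, with $A$ independent of $n$. Its Fourier coefficient at $\xi\ne0$ is thus at most $Ah^{-2}(An/(h|\xi|_\infty))^n$. Truncating at $|\xi|_\infty\le m_0=\lceil eAn/h\rceil$ gives uniform error
$$O(h^{-2}m_0^2e^{-n})=O(h^s).$$
Add a constant $O(h^s)$ to restore positivity, and average over the sign changes of $t$ and $t'$. The result is $p(x(t),x(t'))$, where $p$ is a polynomial of degree at most $m_0$ in each variable, nonnegative on the square.

Applying (11) to arcs centred at zero gives $\|p-c\|_*\lesssim h^s$. Since $m_0\asymp N\log N$ and $s>2$, Lemma 5 in Appendix A turns $p$ into a Bernstein copula of order $O(N\log N)$ with error $O(N^{-s})$. Take $N\asymp m/\log m$. ■

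## 5 Conclusion and Some Open Questions

We have found the smoothness up to which polynomial copulae attain the exponent of arbitrary polynomials: six in two dimensions, and two in higher dimensions. We have also found the limiting loss, $k-1$, and the exact rates for both families of Bernstein copulae when the density is Hölder.

Several questions remain. We do not know whether the logarithm in Theorem 2.ii is necessary. Beyond the thresholds, the exact exponent is determined only for $2\le s\le k-1$. For example, when $k=2$ and $s=8$, our bounds place it between $7$ and $7.5$. The examples of Section 3 depend on $m$ and have densities with zeros, so they describe the worst case rather than any standard parametric family. Finally, the results concern approximation only, and we have not studied estimators based on these constructions.

## Notes

1. The conditions on the coefficients are sufficient for a polynomial to be a copula, but not necessary. With $\ell(u)=6u^2-6u+1$, the function $1+2\ell(u_1)\ell(u_2)$ is a copula density. On the edge $u_2=0$ it equals $3(2u_1-1)^2$, which does not have nonnegative Bernstein coefficients at any order.

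## A Restoring the Uniform Margins

**Lemma 5.** *Fix $\delta,R>0$. Let $p$ be a polynomial of degree at most $m$ in each variable, nonnegative on the cube. Suppose that its primitive $P$ is within $\varepsilon$ of a copula $C$, where $m^{-R}\le\varepsilon\le m^{-2-\delta}$. Then $E_{Am}(C)\lesssim\varepsilon$ for an integer $A$ depending only on $k,\delta,R$.*

**Proof.** Normalize $p$ to have integral one, at a cost $O(\varepsilon)$. Its marginal distribution functions satisfy $|P_j(x)-x|\lesssim\varepsilon$ on $[0,1]$.

Put $\tau=\delta\log m/(3m+3)$. By (1), $|P_j(z)-z|\lesssim m^{-2}$ on $\mathcal E_{3\tau}$. The boundaries of $\mathcal E_\tau$, $\mathcal E_{2\tau}$ and $\mathcal E_{3\tau}$ are at mutual distance $\gtrsim\tau^2$, and $m^2\tau^2\to\infty$. Hence $|P_j'-1|\le\frac12$ on $\mathcal E_{2\tau}$. For $u\in\mathcal E_\tau$, the map $z\mapsto u+z-P_j(z)$ is then a contraction of the convex set $\mathcal E_{2\tau}$ into itself. Its fixed point $\Psi_j(u)$ is a holomorphic extension of $P_j^{-1}$.

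The copula of $p$ is $P(\Psi_1(u_1),\dots,\Psi_k(u_k))$. Since $C$ is Lipschitz, this is within $O(\varepsilon)$ of $C$. Its density $\hat p=p(\Psi)\prod_j\Psi_j'$ is holomorphic on $\mathcal E_\tau^k$. By Markov's inequality and (1), it is bounded there by a fixed power $m^B$. Its Chebyshev coefficient of multi-index $l$ is therefore at most $2^km^Be^{-\tau(l_1+\dots+l_k)}$. Truncating at a sufficiently large multiple of $m$ gives a polynomial $q$ with $\|q-\hat p\|\le m^{-R}\le\varepsilon$.

Let $q_j$ be the marginal densities of $q$ and let $q_0=\int q$. The polynomial
$$q^*=q-\sum_j(q_j(u_j)-1)+(k-1)(q_0-1)$$
has uniform margins, and $\|q^*-\hat p\|\le2k\varepsilon$. Thus $(q^*+2k\varepsilon)/(1+2k\varepsilon)$ is the required copula density. ■

## B Proofs

A *partition of scale $h$* is a finite family of continuous functions $\theta_i\ge0$ on $[0,1]$ with $\sum_i\theta_i=1$, together with points $y_i\in[0,1]$, such that
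$$\int(x-y_i)^2\theta_i\lesssim h^2w_i,\qquad w_i=\int\theta_i>0.$$
For a multi-index $i$, write $\theta_i$ and $w_i$ for the products and $y_i$ for the vector of points.

**Lemma 6.** *Suppose that $\int r_i=0$ and $\int(1+|x-y_i|^2/h^2)|r_i(x)|\,dx\le\eta w_i$ for every multi-index $i$. Then $\|\sum_ir_i\|_*\lesssim\eta h$.*

**Proof.** Fix $u$ and let $d_i=\min_j|y_{i_j}-u_j|$. On the cube, the indicator of $[0,u]$ is constant on $\{|x-y_i|<d_i\}$. Hence
$$\Big|\int_{[0,u]}r_i\Big|\le\eta w_i(1+d_i^2/h^2)^{-1}.$$
Summing, we get at most $\eta\sum_{j=1}^k\sum_lw_l(1+|y_l-u_j|^2/h^2)^{-1}$, where $l$ is a one dimensional index. By Chebyshev's inequality, half of the mass of $\theta_l$ lies within $O(h)$ of $y_l$. So the weights of the points $y_l$ in any interval of length $h$ sum to $O(h)$. The result follows. ■

Given a partition, define
$$\mathcal Df=\sum_i\bar f_i\,\theta_i,\qquad\bar f_i=w_i^{-1}\int\theta_if.$$
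The same definition applies to measures, and $\mathcal D$ maps copula measures to copula densities. The primitive of $\mathcal Df$ is
$$\int\prod_jG(u_j,z_j)f(z)\,dz,\qquad G(u,z)=\sum_l\theta_l(z)\,w_l^{-1}\int_0^u\theta_l.\tag{12}$$

We shall use a polynomial partition. Fix a large integer $R$, let $n$ be odd, and put $h=1/n$. Let $\psi$ be proportional to $(T_n(x)/x)^{2R}$, where $T_n$ is the Chebyshev polynomial, with $\int_{-1}^1\psi=1$. Then $\psi\lesssim n(1+n|x|)^{-2R}$ on $[-1,1]$, and $\psi\gtrsim n$ on $[-h,h]$.

Put $S_0=1$, $S_n=0$ and $S_i(x)=\int_{-1}^{x-ih}\psi$ for $0<i<n$. Let $\theta_i=S_i-S_{i+1}$ and $y_i=ih$ for $0\le i<n$. These polynomials have degree $O(n)$, are nonnegative on $[0,1]$, and satisfy
$$\theta_i\gtrsim1\text{ on }[y_i,y_i+h],\qquad\theta_i+h|\theta_i'|\lesssim(1+|x-y_i|/h)^{1-2R}.\tag{13}$$
In particular, they form a partition of scale $h$ with $w_i\asymp h$.

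**Proof of Theorem 1.i and Theorem 2.i.**

*Lower bounds.* For $s\ge1$, take
$$c=1+m^{1-s}\cos(2\pi(m+1)u_1)\,\omega(u_2).$$
It satisfies Condition 2 and, if $s>1$, Condition 1 with $\sigma=s-1$. The function $C(u_1,\frac14,1,\dots,1)-u_1/4$ alternates at $2m+2$ points with amplitude $\asymp m^{-s}$. No polynomial of degree $m$ approximates it with error smaller than this amplitude.

*Smoothness at most two.* This step is in essence due to DeVore and Yu (1985) and Gal and Gal (2004). We include it to keep track of the margins. By (13), for large $R$,
$$|G(u,z)-1_{z\le u}|+h|\partial_zG(u,z)|\lesssim(1+|u-z|/h)^{-3}.$$
To see this, subtract $1_{z\le u}$ from each $w_l^{-1}\int_0^u\theta_l$, and split the sum according to whether $|y_l-z|\le|u-z|/2$.

By integration by parts, the univariate operator $\mathcal Lf(u)=f(0)+\int G(u,z)\,df(z)$ is uniformly bounded in sup norm. Moreover, $\int(G(u,z)-1_{z\le u})\,dz=0$. So, for $1<s\le2$,
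$$\mathcal Lf(u)-f(u)=\int(G(u,z)-1_{z\le u})(f'(z)-f'(u))\,dz=O(h^s\|f\|_s).$$
For $s=1$ the same bound holds without subtracting $f'(u)$.

By (12), applying $\mathcal L$ to each variable of $C$ gives a polynomial copula. By telescoping, its error is $O(h^s)$. Only smoothness in each variable separately was used. Hence this also proves Theorem 1.i for $\sigma\le1$.

*Densities with $\sigma>1$.* Let $d=\lceil\sigma\rceil$. Let $q_i$ be the Taylor polynomial of $c$ at $y_i$ of degree $d-1$, plus $Ah^\sigma(1+|x-y_i|^2/h^2)^d$. For a suitable $A$,
$$0\le q_i-c\lesssim h^\sigma(1+|x-y_i|/h)^{2d}.$$
Put $\lambda_i=\int\theta_ic\big/\int\theta_iq_i\in[0,1]$ and $p=\sum_i\lambda_i\theta_iq_i\ge0$. Then $p-c=\sum_ir_i$, where
$$r_i=\theta_i(q_i-c)-(1-\lambda_i)\theta_iq_i,\qquad\int r_i=0.$$
Since $q_i\ge0$ has bounded degree, the first part of (13) gives
$$q_i(x)\lesssim(1+|x-y_i|/h)^{2d}\,w_i^{-1}\int\theta_iq_i.$$
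Also $(1-\lambda_i)\int\theta_iq_i=\int\theta_i(q_i-c)\lesssim h^\sigma w_i$. Hence $|r_i|\lesssim h^\sigma(1+|x-y_i|/h)^{2d}\theta_i$.

For large $R$, Lemma 6 gives $\|p-c\|_*\lesssim h^{\sigma+1}$. Lemma 5 then completes Theorem 1.i. If $s>k$, Condition 2 implies Condition 1 with $\sigma=s-k$, which completes Theorem 2.i. ■

**Proof of Theorem 1.ii.**

*Upper bound.* We may assume that $\sigma\le2$. Take $\theta_v=P_{v,m-1}$, $y_v=(v+1)/(m+1)$ and $h=m^{-1/2}$. Then $\mathcal D$ is the Bernstein–Durrmeyer operator. We correct its bias in advance, as in the approximation by beta mixtures of Rousseau (2010), and then restore positivity without changing local masses.

Let $d(x,y)$ be the Euclidean distance between the vectors $(\arcsin\sqrt{x_j})$ and $(\arcsin\sqrt{y_j})$. In one dimension,
$$|x-y|\le d(x,y)\lesssim|x-y|/\sqrt{y(1-y)}.$$
The beta density $\theta_v/w_v$ has mean $y_v$ and variance $y_v(1-y_v)/(m+2)$. It is log-concave, so its kurtosis is bounded. Hence, for multi-indices $v$, the function $\rho_v(x)=1+d(x,y_v)^2/h^2$ satisfies
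$$\int\rho_v^2\theta_v\lesssim w_v.\tag{14}$$

The function $c(\sin^2t_1,\dots,\sin^2t_k)$ is nonnegative on $\mathbb R^k$, and its second differences with step $z$ are $O(|z|^\sigma)$. Therefore $c(y)\le2c(x)+A\,d(x,y)^\sigma$ for all $x,y$. Averaging over either point,
$$\bar c_v\le2c+Ah^\sigma\rho_v,\qquad c\le2\bar c_v+Ah^\sigma\rho_v.\tag{15}$$

Put $f_v=2c-\bar c_v$, with positive and negative parts $f_v^\pm$. Since $\int\theta_vf_v=\bar c_vw_v\ge0$, there is $\lambda_v\in[0,1]$ with $\lambda_v\int\theta_vf_v^+=\int\theta_vf_v$. By (15), $f_v^-\lesssim h^\sigma\rho_v$ and $f_v^+\lesssim\bar c_v+h^\sigma\rho_v$. Moreover,
$$(1-\lambda_v)\bar c_vw_v\le(1-\lambda_v)\int\theta_vf_v^+=\int\theta_vf_v^-\lesssim h^\sigma w_v.$$
It follows that $|\lambda_vf_v^+-f_v|\lesssim h^\sigma\rho_v$. By (14) and Lemma 6, the probability density $q=\sum_v\lambda_v\theta_vf_v^+$ satisfies
$$\|q-(2c-\mathcal Dc)\|_*\lesssim h^{\sigma+1}.$$
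The signed density $2c-\mathcal Dc$ has uniform margins. By Sklar's representation and the Lipschitz property of copulae, the same bound therefore holds with $q$ replaced by its copula measure $\hat q$.

The function $G(u,\cdot)$ in (12) is now a Bernstein polynomial with nonincreasing coefficients in $[0,1]$. So it is nonincreasing with values in $[0,1]$, and $\mathcal D$ does not increase $\|\cdot\|_*$. The density $\mathcal D\hat q$ defines an element of $\mathcal B_m^+$. With $f=c-\mathcal Dc$,
$$\|\mathcal D\hat q-c\|_*\lesssim h^{\sigma+1}+\|f-\mathcal Df\|_*.$$
The Markov kernel of $\mathcal D$ has mean displacement and mean square displacement $O(1/m)$, so $\|f\|\lesssim h^\sigma$. Lemma 6, applied to $\theta_v(f-\bar f_v)$, gives $\|f-\mathcal Df\|_*\lesssim h^{\sigma+1}$. This proves the upper bound.

*Lower bound.* Let $\gamma=\min(\sigma,2)$. Choose $\varphi$ smooth away from $\frac12$, with $|\varphi|\le1$, $\int\varphi=0$ and $\varphi(u)=1-|u-\frac12|^\gamma$ near $\frac12$. The copula density $c=1-\varphi(u_1)\omega(u_2)$ satisfies Condition 1. It is infinitely differentiable when $\gamma=2$.

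Suppose that $C_B\in\mathcal B_m^+$ satisfies $\|C-C_B\|\le(\varepsilon h)^{1+\gamma}$, where $\varepsilon$ is small. Let $\pi(x)$ be the mass that $C_B$ gives to
$$[\tfrac12+x,\tfrac12+x+\varepsilon h]\times[0,\tfrac14]\times[0,1]^{k-2}.$$
With constants independent of $\varepsilon$,
$$\pi(0)\lesssim(\varepsilon h)^{1+\gamma},\qquad\pi(h)\asymp\pi(2h)\asymp\varepsilon h^{1+\gamma}.$$

On $[\frac14,\frac34]$ we have $(\log\theta_v)''\ge-16m$. Hence $\theta_v(u+h)^2\le e^{16}\theta_v(u)\theta_v(u+2h)$ for $u$ near $\frac12$. Since the coefficients of $c_B$ are nonnegative, the Cauchy–Schwarz inequality gives
$$\pi(h)^2\le e^{16}\pi(0)\pi(2h).$$
Thus $\varepsilon^2\lesssim\varepsilon^{2+\gamma}$, which is false for a small fixed $\varepsilon$. Therefore $E_m^+(C)\gtrsim m^{-(1+\gamma)/2}$. ■
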